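# The Limits of Marginalized Importance Sampling for High-Confidence Off-Policy Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized importance sampling removes the curse of horizon from off-policy estimation of the *expected* return. Whether it does the same for the *variance* of returns was left open. We show that it does not, and we quantify what it achieves instead. Suppose that the marginal state-action ratios are known exactly and lie between two positive constants. With $n$ trajectories of length $T$, the variance can be bracketed within a factor $\Theta(T^2\log T/\log n)$ and no better, for $\log n$ up to nearly $\sqrt T$. Our upper and lower bounds stay within a logarithmic factor until $n$ is exponential in $T$. In particular, with polynomially many trajectories, no method improves on the unweighted sample variance by more than a constant factor in the worst case.

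## 1 Introduction

Before a policy is deployed in a high-risk application, one would like to certify that its outcomes do not vary too much. Chandak, Shankar, and Thomas (2021) formalized this as *high-confidence off-policy variance estimation* (HCOVE). They gave an unbiased estimator and confidence intervals based on *importance sampling* (IS). Their methods use products of importance ratios, so they can need exponentially many trajectories in the horizon.

For the mean there is a well-known remedy. Each reward can be weighted by the ratio of the *marginal* state-action distributions of the two policies (Liu et al. 2018; Xie, Ma, and Wang 2019). Chandak, Shankar, and Thomas proposed extending this remedy to the variance, and Huang et al. (2022) raised the same question for general risk measures.

We study the question in a very favorable setting: the marginal ratios are bounded above and below and are supplied to the method. We construct problems in which the state distributions of the two policies are *identical*, yet exponentially many trajectories are needed to estimate the variance to constant accuracy. We then determine how tight a confidence interval can be with fewer trajectories. The matching method keeps the usual formula for off-policy variance but replaces the importance ratio by a truncated power series.

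**Advantages:** (a) The lower bound applies to every method, biased or unbiased, model-free or model-based. (b) It holds for policies whose action probabilities differ by an arbitrarily small constant. (c) The proposed interval has guaranteed coverage and no dependence on the number of states.

**Limitations:** (a) When $\log n$ lies between $T^{1/2-o(1)}$ and $o(T)$, our bounds differ by up to a factor of order $\log T$. (b) The hard problems have very large state spaces, so the lower bound does not concern small tabular problems. (c) We do not optimize the dependence on the overlap constant.

## 2 Background and Problem Statement

We consider *Markov decision processes* (MDPs) with finite state and action sets and timesteps $t=1,\dots,T$. The reward $R_t$ and next state $S_{t+1}$ are drawn from a time-dependent kernel given $(S_t,A_t)$. Any discounting is absorbed into the rewards. The return is $G=\sum_tR_t$, and we assume $|R_t|\le1$ and $|G|\le1$.

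The behavior policy $\beta$ and the evaluation policy $\pi$ are Markov. We write $\mu(\pi)$ and $\sigma^2(\pi)$ for the mean and variance of $G$ under $\pi$. We write $d_t^\pi$ for the distribution of $(S_t,A_t)$, or of $S_t$, under $\pi$.

**Assumption 1.** There are functions $w_t$ with values in $[1/C,C]$ such that $d^\pi_t(s,a)=w_t(s,a)\,d^\beta_t(s,a)$ for all $t,s,a$.

A method receives $\pi$, $\beta$, the functions $w_t$, and a set $\mathcal D$ of $n$ independent trajectories generated by $\beta$. The mean is then easy to estimate. The variable $\sum_tw_t(S_t,A_t)R_t$ is unbiased for $\mu(\pi)$ and bounded by $CT$, so its sample mean has error $O(T/\sqrt n)$.

**Tight HCOVE Problem:** Call a method *$(\kappa,\varepsilon)$-tight* if, on every problem satisfying Assumption 1, its interval $[v^{\rm lb},v^{\rm ub}]$ satisfies
$$\Pr\big(v^{\rm lb}\le\sigma^2(\pi)\le v^{\rm ub}\le\kappa\,v^{\rm lb}+\varepsilon\big)\ge1-\delta .$$
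We aim to find $\kappa^*(n,T,\varepsilon)$, the infimum of the $\kappa\ge1$ for which such a method exists.

**Remark 1.** Some slack $\varepsilon$ is needed even on-policy, because events of probability far below $1/n$ go unseen.

Throughout, $L:=\log n$. The positive constants $c,c'$ may change between statements. They, the constants hidden by $\lesssim$ and $\asymp$, and the meaning of "large $T$" depend only on $C$, $\delta$, and a parameter $\eta$ introduced later. All proofs are in the appendix.

**Theorem 1.** Fix $C>1$ and $\delta\in(0,1/4]$. For large $T$, $T^9\le n\le e^{cT}$, and $n^{-1/8}\le\varepsilon\le c$,
$$\frac{T^2}{L}\log\Big(e+\frac{\sqrt T}{L}\Big)\ \lesssim\ \kappa^*(n,T,\varepsilon)\ \lesssim\ \frac{T^2}{L}\log\Big(e+\frac TL\Big).$$

Within this range, the theorem gives the following orders.

| Number of trajectories | Optimal factor $\kappa^*$ |
|---|---|
| a fixed polynomial in $T$ | $\Theta(T^2)$ |
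| $n\le\exp(T^a)$, for fixed $a<1/2$ | $\Theta(T^2\log T/\log n)$ |
| $\log n\asymp T$ | $\Theta(T)$ |
| any $n$ in the range | $T^2/\log n$, up to a factor $O(\log T)$ |

## 3 Naïve Methods

The coupled-decision estimator of Chandak, Shankar, and Thomas weights each product $R_iR_j$ by the cumulative importance ratio up to time $\max(i,j)$. A natural first attempt is to use the marginal ratio at that time instead.

**Property 1.** Under Assumption 1, $\mathbb E_\beta\big[\sum_{i,j}w_{\max(i,j)}R_iR_j\big]$ may differ from $\mathbb E_\pi[G^2]$, where $w_t$ is evaluated at $(S_t,A_t)$.

A second attempt is to use no weights at all. This estimates the wrong quantity, but the discrepancy is only polynomial.

**Property 2.** Under Assumption 1, $\sigma^2(\beta)/(CT)\le\sigma^2(\pi)\le CT\,\sigma^2(\beta)$.

The unweighted sample variance therefore attains $\kappa=O(T^2)$ without using any action probabilities or marginal ratios. This raises the question: *How much can be gained by using them?*

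## 4 Variance Estimation with Truncated Importance Ratios

We introduce a process that follows $\pi$ for long stretches while keeping the marginals of $\beta$. Let $\alpha=1/(2C)$ and
$$q_t=\alpha\,w_t(S_t,A_t),\qquad p_t=\alpha\sum_a\beta(a|S_t)\,w_t(S_t,a).$$

The *switching process* with persistence $r\in[0,1]$ has a mode $J_t\in\{0,1\}$ and runs as follows.

- Given $S_1$, the first mode is drawn from $\mathrm{Bernoulli}(p_1)$.
- In mode 1, the action probabilities are those of $\beta$ multiplied by $q_t/p_t$. These are the probabilities of $\pi$.
- In mode 0, they are those of $\beta$ multiplied by $(1-q_t)/(1-p_t)$.
- After each transition, an independent coin keeps the mode with probability $r$. Otherwise the mode is redrawn from $\mathrm{Bernoulli}(p_{t+1})$.

We write $\mathbb E_r$ and $\sigma_r^2$ for expectation and return variance under this process. Its trajectory importance ratio with respect to $\beta$ is $\rho(r)=x_{T+1}$, where $(x_1,z_1)=(1,0)$ and
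$$x_{t+1}=x_t+e_tz_t,\qquad z_{t+1}=r\Big[(q_t-p_{t+1})x_t+\Big(\frac{q_t}{p_t}-p_{t+1}e_t\Big)z_t\Big],\tag{1}$$
with $e_t=\frac{q_t}{p_t}-\frac{1-q_t}{1-p_t}$. Thus $\rho(r)=\sum_{j<T}\rho_jr^j$ is a polynomial in $r$, with $\rho_0=1$.

The full ratio $\rho(r)$ can be exponentially large in $T$. For an integer $1\le m\le T$, we keep only its first $m$ coefficients:
$$\tilde\rho:=\sum_{j=0}^{m-1}\lambda_j\rho_j,\qquad\lambda_j:=\frac{4\cdot2^{-j/m}-2^{j/m}}3\in[0,1].$$
By (1), computing $\tilde\rho$ from the $p_t$ and $q_t$ takes $O(mT)$ operations. Our surrogate for the variance is
$$v_m:=\mathbb E_\beta[\tilde\rho\,G^2]-\mathbb E_\beta[\tilde\rho\,G]^2 .$$

Although $\tilde\rho$ can be negative, two facts make $v_m$ useful. First, a process that follows $\pi$ for about $m$ steps at a time retains a fraction of order $m/T$ of its variance.

**Lemma 1.** Under Assumption 1, if $r=2^{-1/m}$ then $\sigma^2(\pi)\le8C(T/m)\,\sigma_r^2$.

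Second, the second moment has nonnegative real part even for *complex* persistence. This is what allows us to truncate the series.

**Lemma 2.** For $u\in\mathbb R$, let $M_u(r)=\mathbb E_\beta[\rho(r)(G-u)^2]$. Under Assumption 1, for all complex $r$ with $|r|\le1$,
$$\operatorname{Re}M_u(r)\ge0,\qquad|M_{\mu(\pi)}(r)|\le CT\,\sigma^2(\pi).$$

**Theorem 2.** Under Assumption 1,
$$\frac{v_m}{CT}\le\sigma^2(\pi)\le\frac{24\,CT}{m}\,v_m,\qquad|\tilde\rho|\le B_m:=\sum_{j<m}\binom{T-1}{j}(4C^4)^j .$$

## 5 HCOVE using Truncated Ratios

Let $\hat v_m$ be $v_m$ with both expectations replaced by sample means over $\mathcal D$. Let $\Delta=3B_m^2\sqrt{2\log(4/\delta)/n}$, and define
$$v^{\rm lb}:=\frac{\hat v_m-\Delta}{CT},\qquad v^{\rm ub}:=\frac{24\,CT}{m}(\hat v_m+\Delta).$$

**Theorem 3.** This interval is $(\kappa,\varepsilon)$-tight with $\kappa=24C^2T^2/m$ and $\varepsilon=48CT\Delta/m$.

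**Remark 2.** For $m=1$, $\hat v_m$ is the unweighted sample variance. Tightening its guarantee by a factor $m$ multiplies the required sample size by $\exp(O(m\log(eT/m)))$.

## 6 The Limits of HCOVE

*Is this steep price necessary?* We show that it is. The actions are $\pm1$, and both policies ignore the state:
$$\beta(a)=\tfrac12,\qquad\pi(a)=\tfrac12(1+\eta a).$$

**Theorem 4.** Fix $\eta\in(0,1]$. For large $T$ and $T\le n\le e^{cT}$, there are finite families $\mathcal M_0,\mathcal M_1$ of MDPs on common state sets with the following properties.

(a) In each MDP, the distribution of every $S_t$ is the same under $\pi$ and $\beta$. Hence one can take $w_t(s,a)=1+\eta a$.

(b) In $\mathcal M_1$ we have $\sigma^2(\pi)\gtrsim1$, whereas in $\mathcal M_0$,
$$\sigma^2(\pi)\lesssim\frac{L}{T^2\log(e+\sqrt T/L)}.$$

(c) The distributions of $\mathcal D$ under a random member of $\mathcal M_0$ and a random member of $\mathcal M_1$ are within $O(1/n)$ in total variation.

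**Corollary 1.** Fix $C>1$, and let $T$ be large and $n\le e^{cT}$. Over problems satisfying Assumption 1, every estimator of $\sigma^2(\pi)$ has worst-case mean squared error $\gtrsim1$. Every unbiased estimator has worst-case variance $\gtrsim e^{cT}/n$.

**Remark 3.** The lower limit $1/C$ in Assumption 1 cannot be dropped. For $\eta=1$ we have $w_t\in\{0,2\}$, and the construction gives $\sigma^2(\pi)=0$ in $\mathcal M_0$. No finite $\kappa$ is then possible in the range of Theorem 1.

### A Tale of Two Rewards

The hard MDPs give rewards only at the first and last steps. The intervening actions determine how closely these two rewards cancel.

Call $k:\{\pm1\}^T\to[-1,1]$ *admissible* if
$$k(a)=\langle u,\,U_1(a_1)\cdots U_T(a_T)\,v\rangle$$
for unit vectors $u,v$ and linear isometries $U_t(\pm1)$ of a real Hilbert space. Any such function can serve as the correlation underlying the two rewards, without affecting any state distribution.

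Let $A=(A_1,\dots,A_T)$, and let $\mathcal N_x$ be the standard bivariate normal distribution with correlation $x$.

**Lemma 3.** For each admissible $k$ there is a finite family of MDPs satisfying Theorem 4(a), on state sets depending only on $T$ and $n$. With $\Gamma=\mathbb E_\pi[1-k(A)]$, every member satisfies
$$\sqrt\Gamma/3-1/T\le\sigma(\pi)\le\sqrt\Gamma+1/T .$$
The distributions of $\mathcal D$ under random members of the families for $k$ and $k'$ are within total variation distance
$$1/n+n\,\mathbb E_\beta\big[\mathrm{TV}(\mathcal N_{k(A)},\mathcal N_{k'(A)})\big].$$

The main task is to find a correlation that is almost constant and very close to 1 under $\beta$, but far from 1 under $\pi$.

**Lemma 4.** In the range of Theorem 4, there are an admissible $k_1$ and a number $\tau\in[1/T,1]$ such that
$$\tau\lesssim\frac{L}{T\log(e+\sqrt T/L)},\qquad\Pr\nolimits_\beta\Big(\Big|k_1(A)-\frac1{1+\tau}\Big|>\frac3{n^3}\Big)\le\frac3{n^3},\qquad\mathbb E_\pi[1-k_1(A)]\gtrsim1 .$$

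We pair $k_1$ with a correlation $k_0$ that looks the same under $\beta$ but is within $O(\tau/T)$ of 1, on average, under $\pi$. The same data are then consistent with a variance of order 1 and with a variance of $O(\tau/T)$.

## 7 Related Work

Chandak et al. (2021) and Huang et al. (2022) extended off-policy variance estimation to the whole return distribution. Their guarantees depend on trajectory-level ratios. So does the minimax lower bound of Huang et al., which does not impose marginal overlap.

The closest positive result that we know is the change of trajectory measure lemma of Jia, Rakhlin, and Xie (2025). It transfers second moments of returns between policies at a cost $O(CT^3)$. Applied in both directions, it brackets the variance within $O(T^6)$. Property 2 is a sharper form that follows quickly from the standard decomposition of return variance (Sobel 1982), and we claim no novelty for it. Our contributions are the improvement by a factor $m$ and the lower bound for all methods.

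Lower bounds under overlap are known for the mean with realizable value functions (Foster et al. 2022; Jia et al. 2024), and with partial observability and history-dependent logging (Jajoo 2026; Luo et al. 2026). They do not apply here, since the mean is easy in our setting. We borrow from the first two works the device of hiding a state among many random labels. Zhao and Qin (2026) interpolate between $\beta$ and $\pi$ in a different way, to estimate the mean under linear realizability.

Several of our tools are classical. The switching process resembles Markov chain splitting (Nummelin 1978), and the weights $\lambda_j$ form a lag window, as in spectral estimation. Analytic continuation in a noise parameter also appears in population recovery (Moitra and Saks 2013). Lemma 4 uses a random walk in a random scenery in Hilbert-space form (Kesten and Spitzer 1979) and the positive definiteness of Gaussian kernels (Schoenberg 1938).

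## 8 Conclusion

Known and bounded marginal ratios make the mean easy to estimate but leave the variance exponentially hard. They do allow the variance to be bracketed within about $T^2/\log n$, and truncated importance ratios attain this factor.

**Future research directions:** The logarithmic gap for $\log n$ between about $\sqrt T$ and $T$ remains open. So does the question of whether the gain over Property 2 requires knowing $w_t$.

## References

- Chandak, Y.; Shankar, S.; and Thomas, P. S. 2021. High-confidence off-policy (or counterfactual) variance estimation. arXiv:2101.09847.
- Chandak, Y.; Niekum, S.; da Silva, B. C.; Learned-Miller, E.; Brunskill, E.; and Thomas, P. S. 2021. Universal off-policy evaluation. arXiv:2104.12820.
- Foster, D. J.; Krishnamurthy, A.; Simchi-Levi, D.; and Xu, Y. 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
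- Huang, A.; Leqi, L.; Lipton, Z. C.; and Azizzadenesheli, K. 2022. Off-policy risk assessment in Markov decision processes. arXiv:2209.10444.
- Jajoo, P. 2026. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jia, Z.; Rakhlin, A.; Sekhari, A.; and Wei, C.-Y. 2024. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jia, Z.; Rakhlin, A.; and Xie, T. 2025. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
- Kesten, H.; and Spitzer, F. 1979. A limit theorem related to a new class of self similar processes. *Z. Wahrsch. Verw. Gebiete* 50.
- Liu, Q.; Li, L.; Tang, Z.; and Zhou, D. 2018. Breaking the curse of horizon: Infinite-horizon off-policy estimation. arXiv:1810.12429.
- Luo, Y.; et al. 2026. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
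- Moitra, A.; and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
- Schoenberg, I. J. 1938. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- Sobel, M. J. 1982. The variance of discounted Markov decision processes. *J. Appl. Probab.* 19.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Xie, T.; Ma, Y.; and Wang, Y.-X. 2019. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. arXiv:1906.03393.
- Zhao, Y.; and Qin, X. 2026. Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655.

# Supplementary Material

## A: Proofs for the Naïve Methods

**Proof of Property 1.** Take $T=2$ and the policies of Section 6, with $\eta=1-1/C$. Let $S_1$ be a uniform sign, $S_2=A_1S_1$, and $R_t=S_t/2$. Then $w_t=1+\eta A_t$, and the weighted expectation equals $1/2$. However, $\mathbb E_\pi[G^2]=(1+\eta)/2$. ∎

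**Proof of Property 2.** Let $V_t$ be the value function of $\pi$, with $V_{T+1}=0$. For $u\in\mathbb R$, define
$$g_1=R_1+V_2(S_2)-u,\qquad g_t=R_t+V_{t+1}(S_{t+1})-V_t(S_t)\quad(t\ge2).\tag{2}$$
These terms sum to $G-u$. When $u=\mu(\pi)$, they are martingale differences under $\pi$. Each depends on a single transition, so Assumption 1 gives
$$\Big(\sum_t\sqrt{\mathbb E_\beta g_t^2}\Big)^2\le T\sum_t\mathbb E_\beta g_t^2\le CT\sum_t\mathbb E_\pi g_t^2=CT\sigma^2(\pi).\tag{3}$$
The left side is at least $\mathbb E_\beta(G-\mu(\pi))^2\ge\sigma^2(\beta)$. Exchanging the two policies gives the other inequality. ∎

## B: Proofs for the Truncated Ratios

**Marginals of the switching process.** Define
$$\nu_t(s,1)=\alpha d_t^\pi(s),\qquad\nu_t(s,0)=d_t^\beta(s)-\alpha d_t^\pi(s).$$
Under $\nu_t$, the conditional probability of mode 1 given the state is $p_t$. In particular, $(S_1,J_1)\sim\nu_1$.

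Suppose $(S_t,J_t)\sim\nu_t$. The mass of $(S_t,A_t)=(s,a)$ is then $\alpha d_t^\pi(s,a)$ in mode 1 and $d_t^\beta(s,a)-\alpha d_t^\pi(s,a)$ in mode 0. Applying the transition kernel gives $(S_{t+1},J_t)\sim\nu_{t+1}$. Keeping or redrawing the mode preserves this distribution.

By induction, the distribution of $(S_t,J_t,A_t,R_t,S_{t+1})$ does not depend on $r$. After $J_t$ is dropped, it is the same as under $\beta$.

**Derivation of (1).** Divide the joint probabilities of the history up to $S_t$ and of $J_t=0,1$ by the probability of that history under $\beta$. Write the two results as $x_t(1-p_t)-z_t$ and $x_tp_t+z_t$.

The next action multiplies them by $(1-q_t)/(1-p_t)$ and $q_t/p_t$, respectively. Their sum becomes $x_{t+1}=x_t+e_tz_t$. After the mode update, the second entry is
$$r(x_tq_t+z_tq_t/p_t)+(1-r)p_{t+1}x_{t+1}.$$
Subtracting $p_{t+1}x_{t+1}$ gives $z_{t+1}$, which is needed only for $t<T$.

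**Proof of Lemma 1.** Choose $1=t_1<\dots<t_{K+1}=T+1$ with gaps at most $m$ and $K=\lceil T/m\rceil\le2T/m$. For $2\le t\le T$, let $W_t(s,j)$ be the expected remaining return of the switching process from $(S_t,J_t)=(s,j)$. Set $W_1\equiv\mathbb E_rG$ and $W_{T+1}\equiv0$. The variables
$$D_i=\sum_{t_i\le t<t_{i+1}}R_t+W_{t_{i+1}}(S_{t_{i+1}},J_{t_{i+1}})-W_{t_i}(S_{t_i},J_{t_i})$$
are martingale differences that sum to $G-\mathbb E_rG$. Hence $\sum_i\mathbb E_rD_i^2=\sigma_r^2$.

Let $D_i'$ be $D_i$ with both modes replaced by 1. Consider the event that $J_{t_i}=1$ and that every coin in block $i$ keeps the mode. Its probability is at least $\alpha r^m=1/(4C)$. Given this event, $S_{t_i}\sim d^\pi_{t_i}$, the block follows $\pi$, and $D_i=D_i'$. Thus $\mathbb E_\pi(D_i')^2\le4C\,\mathbb E_rD_i^2$.

The $D_i'$ also sum to $G-\mathbb E_rG$. Therefore
$$\sigma^2(\pi)\le K\sum_i\mathbb E_\pi(D_i')^2\le4CK\sigma_r^2\le8C(T/m)\sigma_r^2.\qquad∎$$

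**Proof of Lemma 2.** On complex $L^2(\nu_t)$, let $\Pi$ be conditional expectation given the state, and let $N_r=\Pi+r(I-\Pi)$. Since $\Pi$ is an orthogonal projection, $\|N_r\|\le1$ whenever $|r|\le1$.

Expectations and norms below refer to the one-step distributions found above, which do not depend on $r$. With $g_t$ from (2), define $F_{T+1}=0$ and
$$Z_t=(N_rF_{t+1})(S_{t+1},J_t),\qquad F_t(S_t,J_t)=\mathbb E[g_t+Z_t\mid S_t,J_t].$$
For $r\in[0,1]$, $Z_t$ is the conditional mean of $\sum_{t'>t}g_{t'}$ given the history through $(J_t,S_{t+1})$. Expanding the square of $\sum_tg_t$ gives
$$M_u(r)=\sum_t\mathbb E[g_t^2+2g_tZ_t].\tag{4}$$
Both sides are polynomials in $r$, so (4) holds for all complex $r$.

Now let $|r|\le1$. Then $\|Z_t\|\le\|F_{t+1}\|$ and $\|F_t\|\le\|g_t+Z_t\|$. Since $g_t$ is real,
$$\operatorname{Re}M_u(r)=\sum_t\big(\|g_t+Z_t\|^2-\|Z_t\|^2\big)\ge\sum_t\big(\|F_t\|^2-\|F_{t+1}\|^2\big)=\|F_1\|^2\ge0 .$$
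The same two inequalities give $\|Z_t\|\le\sum_{t'>t}\|g_{t'}\|$. By (4), $|M_u(r)|\le(\sum_t\|g_t\|)^2$. For $u=\mu(\pi)$, apply (3). ∎

**Proof of Theorem 2.** Since $\mathbb E_\beta\rho(r)=1$ on $[0,1]$, we have $\mathbb E_\beta\rho_j=0$ for $j\ge1$. Thus $\mathbb E_\beta\tilde\rho=1$ and
$$v_m=\min_{u\in\mathbb R}\mathbb E_\beta[\tilde\rho\,(G-u)^2].$$

Set $r=2^{-1/m}$, and let $P(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ be the Poisson kernel. Summing geometric series gives
$$Q(\theta):=1+2\sum_{j=1}^{m-1}\lambda_j\cos j\theta=\frac{\big|\sum_{j<m}r^je^{ij\theta}\big|^2}{\sum_{j<m}r^{2j}}=\frac43\Big|1-\frac{e^{im\theta}}2\Big|^2P(\theta)\ge\frac{P(\theta)}3 .$$
For a uniformly random angle $\theta$, comparing Fourier coefficients gives
$$\mathbb E_\beta[\tilde\rho\,(G-u)^2]=\mathbb E_\theta\big[Q(\theta)\operatorname{Re}M_u(e^{i\theta})\big],\qquad M_u(r)=\mathbb E_\theta\big[P(\theta)\operatorname{Re}M_u(e^{i\theta})\big].$$

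The kernel $Q$ is nonnegative with mean 1. Taking $u=\mu(\pi)$ and using Lemma 2 yields $v_m\le CT\sigma^2(\pi)$.

For every $u$, the positivity in Lemma 2 yields $\mathbb E_\beta[\tilde\rho(G-u)^2]\ge M_u(r)/3\ge\sigma_r^2/3$. Hence $v_m\ge\sigma_r^2/3$, and Lemma 1 gives $\sigma^2(\pi)\le24C(T/m)v_m$.

Finally, $p_t,q_t\in[1/(2C^2),1/2]$. So each coefficient in (1), with $r$ removed, has magnitude at most $2C^2$. Expand $x_{T+1}$ as a sum over paths through the coordinates $x$ and $z$. The coefficient $\rho_j$ collects the $\binom{T-1}j$ paths that visit $z$ exactly $j$ times. A step from $x$ to $x$ has coefficient 1, and such a path has at most $2j$ other steps. Thus $|\rho_j|\le\binom{T-1}j(4C^4)^j$. ∎

**Proof of Theorem 3.** Both $\tilde\rho G$ and $\tilde\rho G^2$ lie in $[-B_m,B_m]$. By Hoeffding's inequality, with probability at least $1-\delta$ both sample means are within $x=B_m\sqrt{2\log(4/\delta)/n}$ of their expectations. Then $|\hat v_m-v_m|\le x+2B_mx\le\Delta$, and Theorem 2 gives coverage. The identity $v^{\rm ub}=\kappa v^{\rm lb}+\varepsilon$ holds by construction. ∎

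## C: Proofs for the Lower Bound

We use two standard facts.

First, the admissible functions form a convex set, by taking direct sums. This set contains the constant 1 and is closed under negation. A convex set in finite dimensions contains the mean of every bounded random vector taking values in it. Hence *the integral of admissible functions against a signed measure of total variation at most 1 is admissible*.

Second, suppose $f:\mathbb R\to\mathbb C$ is Lipschitz and vanishes outside a bounded set of measure $\lambda$. Then $f(y)=\int e^{-isy}\hat f(s)\,ds$, where
$$\|\hat f\|_1\le(\|f\|_2\|f'\|_2)^{1/2}\le(\lambda\|f\|_\infty\|f'\|_\infty)^{1/2}.\tag{5}$$
This is the Carlson–Beurling inequality, a consequence of the Cauchy–Schwarz inequality and Plancherel's theorem.

**Proof of Lemma 3.**

*The MDP.* Let $X$ and $(Y(a))_a$ be centered Gaussian variables whose covariances are the inner products of the vectors $u$ and $U_1(a_1)\cdots U_T(a_T)v$. Then $(X,Y(a))\sim\mathcal N_{k(a)}$. Let $\phi_0$ clip its argument to $[-1,1]$, and let $\phi$ round $\phi_0$ to the nearest multiple of $1/T$.

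The state at time $t$ is the finite table
$$\big(\phi(Y(A_1,\dots,A_{t-1},a_t,\dots,a_T))\big)_{a_t,\dots,a_T}.$$
The first state also contains $\phi(X)$. Each action selects the corresponding half of the table, and $S_{T+1}$ is a fixed terminal state. The rewards are $R_1=-\phi(X)/2$, $R_T=\phi(Y(A))/2$, and zero otherwise. We include all possible tables in the state sets.

For a fixed prefix of actions, the vectors underlying the table are obtained by applying one common isometry to $U_t(a_t)\cdots U_T(a_T)v$. Their inner products therefore do not depend on the prefix. Both policies choose actions independently of the Gaussian variables, so the state distributions agree.

*The variance.* The return has mean zero. It differs by at most $1/T$ from $G_0=(\phi_0(Y)-\phi_0(X))/2$, where $Y=Y(A)$. We have $\mathbb E_\pi(Y-X)^2=2\Gamma$, so $\mathbb E_\pi G_0^2\le\Gamma/2$. Gaussian regression gives
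$$\mathbb E_\pi[G_0(Y-X)]=\Gamma\,\mathbb E[X\phi_0(X)]=\Gamma\Pr(|X|\le1)\ge2\Gamma/3 .$$
By Cauchy–Schwarz, $\mathbb E_\pi G_0^2\ge2\Gamma/9$. The stated bounds follow.

*Hiding the states.* Attach to each nonterminal state a fresh uniform index in $\{1,\dots,Tn^3\}$. Then rename the enlarged states at each time by a permutation. Each choice of permutations defines one member of the family, and a random member uses independent uniform permutations. These changes preserve the two properties above.

With probability at least $1-1/n$, no two trajectories have the same index at the same time. This event is independent of the tables and actions. Given this event, the observed state names are uniformly random distinct names at each time, independent of the actions and rewards. The actions and rewards are functions of $n$ independent copies of $(A,X,Y(A))$. The total variation bound follows. ∎

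**Proof of Lemma 4.** Let $c_0>0$ be a small constant, chosen in Case 2.

***Case 1: $L\ge c_0\sqrt T$.*** Write $y=\sum_ta_t$. Rotations of the plane show that $\cos(sy+\theta)$ is admissible for all real $s,\theta$.

Let $K=\sqrt{6TL}$. Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Define
$$f(y)=(1-\cos(y/T))\,\chi(y/K).$$
Then $|f|\le2K^2/T^2$ and $|f'|\le4K/T^2$, and the support has length $4K$. By (5), $\|\hat f\|_1\le\tau:=34L/T$. Hence
$$k_1=\frac{\cos(y/T)+f(y)}{1+\tau}$$
is admissible. The bounds on $\tau$ hold when $L\le cT$ with $c$ small.

Under $\beta$, Hoeffding's inequality gives $|y|\le K$ except with probability $2n^{-3}$, and then $k_1=1/(1+\tau)$. Under $\pi$, with probability tending to 1 we have $y\ge\eta T/2\ge2K$, and then $k_1\le\cos(\eta/2)$. Since $1-k_1\ge0$ always, this proves Case 1.

***Case 2: $L<c_0\sqrt T$.*** We construct a statistic $h$ that is close to 1 under $\beta$ and at least of order $T$ under $\pi$. We then apply a function that is very flat at 1.

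*Step 1: the statistic.* Let $\ell=\lfloor\sqrt{T/2}\rfloor$. Divide the first $2\ell^2$ steps into blocks of length $\ell$, with action sums $P_1,Q_1,\dots,P_\ell,Q_\ell$ in that order. Let $\xi\in L^2(\mathbb R)$ be the indicator of $[0,\eta\ell/2)$, scaled to have norm 1. Define
$$\zeta_j=\sum_{i<j}(Q_i-\eta\ell),\qquad\Psi=\sum_{j=1}^{\ell}P_j\,\xi(\cdot-\zeta_j),\qquad h=\|\Psi\|^2/\ell^2 .$$

For every $s\ge0$, the function $e^{-sh}$ is admissible. To see this, take the Hilbert space spanned by vectors $E(f)$, $f\in L^2(\mathbb R)$, with
$$\langle E(f),E(g)\rangle=\exp(-s\|f-g\|^2/\ell^2).$$
This space exists because Gaussian kernels are positive definite. Every distance-preserving map of $L^2(\mathbb R)$ induces a linear isometry of it.

Let action $a$ act by $f\mapsto f+a\xi$ in a $P$-block, by $f\mapsto f(\cdot-(a-\eta))$ in a $Q$-block, and trivially in the remaining steps. The product $U_1(a_1)\cdots U_T(a_T)$ sends $E(0)$ to $E(\Psi)$, and $\langle E(0),E(\Psi)\rangle=e^{-sh}$.

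*Step 2: behavior under $\beta$.* For small $c_0$, Hoeffding's inequality gives $Q_j\le\eta\ell/2$ for all $j$, except with probability $\ell e^{-\eta^2\ell/8}\le n^{-3}$. The translates $\xi(\cdot-\zeta_j)$ then have disjoint supports, so $h=\ell^{-2}\sum_jP_j^2$.

The variables $P_j/\sqrt\ell$ are independent and 1-sub-Gaussian with variance 1. Bernstein's inequality (Vershynin 2018, Section 2.8) gives an absolute constant $c_1>0$ such that
$$\Pr\nolimits_\beta\Big(\Big|\ell^{-2}\sum_jP_j^2-1\Big|>x\Big)\le2e^{-c_1\ell x^2}\qquad(0\le x\le1).$$
Take $x=\sqrt{3L/(c_1\ell)}$, which is at most $1/e$ for small $c_0$. Then
$$\Pr\nolimits_\beta(|h-1|>x)\le3n^{-3}.\tag{6}$$
Set $m=\lceil3L/\log(1/x)\rceil$. For small $c_0$ we have $\log(1/x)\asymp\log(e+\sqrt T/L)$. Since $L\ge\log T$, it follows that
$$x^m\le n^{-3},\qquad m\le\sqrt T,\qquad m\lesssim L/\log(e+\sqrt T/L).\tag{7}$$

*Step 3: behavior under $\pi$.* Now $\zeta_j$ is a centered random walk with total variance at most $\ell^2$. Kolmogorov's inequality gives $\max_j|\zeta_j|\le2\ell$ with probability at least $3/4$. For large $T$, we also have $\sum_jP_j\ge\eta\ell^2/2$ with probability at least $3/4$.

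When both events occur, $\Psi$ is supported in $[-2\ell,3\ell]$ and $\int\Psi\ge\sqrt{\eta\ell/2}\cdot\eta\ell^2/2$. By Cauchy–Schwarz,
$$\Pr\nolimits_\pi\big(h\ge\eta^3\ell^2/40\big)\ge1/2.\tag{8}$$

*Step 4: the flat function.* Define
$$b(h)=\frac{h-1}{h+1},\qquad f(h)=\frac h{T+h}\big(1-b(h)^m\big)^2 .$$
The rational function $f$ vanishes at infinity and has poles only at $-1$ and $-T$. Partial fractions give $f(h)=\int_0^\infty e^{-sh}\omega(s)\,ds$ for $\operatorname{Re}h\ge0$, with $\omega$ real and integrable. We claim that
$$\|\omega\|_1\lesssim m/T.\tag{9}$$

Put $h=iy$ with $y$ real, and write $D=1+|y|$ and $\varrho=\min(1,m/D)$. On this line $|b|=1$ and $|1-b|\lesssim1/D$. Hence $|1-b^m|\lesssim\varrho$ and $|(b^m)'|\lesssim m/D^2$. Also, $h/(T+h)$ has modulus at most $D/T$, and its derivative has modulus at most $1/T$. Therefore
$$|f(iy)|\lesssim\frac{D\varrho^2}T,\qquad|f'(iy)|\lesssim\frac{m\varrho}{TD}.$$

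Take a partition of unity $(\chi_j)_{j\ge0}$ such that $\chi_j$ is supported where $D\asymp2^j$ and has Lipschitz constant $O(2^{-j})$. Since $\varrho\le m/D$, the two bounds above also hold for $\chi_j(y)f(iy)$. By (5), the Fourier transform of this piece has $L^1$ norm at most a constant times
$$\frac{(mD\varrho^3)^{1/2}}T\asymp\begin{cases}\sqrt{m2^j}/T,&2^j\le m,\\ m^22^{-j}/T,&2^j>m.\end{cases}$$
The two geometric series sum to $O(m/T)$. Uniqueness of the Fourier transform proves (9).

*Step 5: the correlation.* Let $\tau=c'm/T$, with $c'\ge1$ large enough that $\|\omega\|_1\le\tau$. By (7), $\tau$ satisfies the required bounds. Since $T/(T+h)=\int_0^\infty e^{-sh}\,Te^{-Ts}\,ds$, Step 1 shows that
$$k_1=\frac1{1+\tau}\Big(\frac T{T+h}+f(h)\Big)=\frac1{1+\tau}\Big(1-\frac h{T+h}\,b^m(2-b^m)\Big)$$
is admissible.

If $|h-1|\le x$, then $|b|\le x$, so $|k_1-1/(1+\tau)|\le3x^m\le3n^{-3}$. With (6), this gives the claim under $\beta$.

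On the event in (8), $h\gtrsim T$, so $b^m\ge1-2m/h\ge1/2$ for large $T$. Then $1-k_1\ge\frac34\cdot\frac h{T+h}\gtrsim1$. Since $1-k_1\ge0$ always, this gives the claim under $\pi$. ∎

**Proof of Theorem 4.** Take $k_1$ and $\tau$ from Lemma 4. Let $\psi$ be the tent function on $[-\eta T/4,\eta T/4]$ with $\|\psi\|_2=1$, so that $\|\psi'\|_2^2=48/(\eta T)^2$. With $y=\sum_ta_t$, define
$$g(a)=\langle\psi(\cdot-\eta T),\,\psi(\cdot-y)\rangle,\qquad k_0=\frac{1+\tau g}{1+\tau}.$$
Translations are isometries, so $g$ and $k_0$ are admissible. Let $\mathcal M_i$ be the family that Lemma 3 associates with $k_i$. This gives (a).

For (b), observe that
$$1-g=\tfrac12\|\psi(\cdot-\eta T)-\psi(\cdot-y)\|_2^2\le\frac{24(y-\eta T)^2}{(\eta T)^2}.$$
Under $\pi$, $y$ has mean $\eta T$ and variance at most $T$. Thus $\mathbb E_\pi[1-k_0]\le24\tau/(\eta^2T)$. Since $\tau\ge1/T$, Lemma 3 gives $\sigma^2(\pi)\lesssim\tau/T$ in $\mathcal M_0$. Lemmas 3 and 4 give $\sigma^2(\pi)\gtrsim1$ in $\mathcal M_1$. If $\eta=1$, then $k_0(A)=1$ under $\pi$, so $G=0$ in $\mathcal M_0$, as stated in Remark 3.

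For (c), under $\beta$ we have $y\le\eta T/2$ except with probability $e^{-\eta^2T/8}\le n^{-3}$. In that case $g=0$ and $k_0=1/(1+\tau)$. So, outside an event of probability $4n^{-3}$,
$$|k_1-k_0|\le3n^{-3},\qquad1\pm k_0\ge\frac1{2T}\ge\frac1{2n}.$$
Under $\mathcal N_x$, the normalized sum and difference of the coordinates are independent with variances $1\pm x$. For $x=k_0$ and $x=k_1$, these variances agree up to a factor $1+O(n^{-2})$. Pinsker's inequality gives $\mathrm{TV}(\mathcal N_{k_0},\mathcal N_{k_1})=O(n^{-2})$. Lemma 3 now gives (c). ∎

**Proof of Corollary 1.** Take $\eta=1-1/C$, so that $1\pm\eta\in[1/C,C]$. Apply Theorem 4 with sample size $n_0=\lfloor e^{cT}\rfloor$. The two families supply the same $\pi$, $\beta$, and $w_t$, and their variances differ by a constant. An estimator with sufficiently small constant mean squared error from $n\le n_0$ trajectories would distinguish them, contradicting (c).

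For an unbiased estimator, apply this conclusion to the average of $\lfloor n_0/n\rfloor$ independent copies. ∎

## D: Proof of Theorem 1

*Lower bound.* Take $\eta=1-1/C$ in Theorem 4. Let $s_1\gtrsim1$ be the smallest variance in $\mathcal M_1$, and let $s_0$ be the largest in $\mathcal M_0$. Consider a $(\kappa,\varepsilon)$-tight method.

Under a random member of $\mathcal M_1$, it outputs $v^{\rm ub}\ge s_1$ with probability at least $3/4$. By Theorem 4(c), it does so under a random member of $\mathcal M_0$ with probability at least $3/4-O(1/n)$. In the latter case it also outputs $v^{\rm ub}\le\kappa s_0+\varepsilon$ with probability at least $3/4$.

These two events intersect, so $\kappa s_0\ge s_1-\varepsilon\ge s_1/2$ when $c$ is small. Theorem 4(b) gives the claimed bound.

*Upper bound.* Let $\Lambda=\log(eT/L)\ge1$, $x=c_2L/\Lambda$, and $m=\max(1,\lfloor x\rfloor)\ge x/2$, where $c_2>0$ is a small constant. If $m=1$, then $B_m=1$. Otherwise $B_m\le(4eC^4T/m)^m\le(4eC^4T/x)^x$, so
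$$\log B_m\le x\big(\Lambda+\log\Lambda+\log(4C^4/c_2)\big)\le c_2L\big(2+\log(4C^4/c_2)\big)\le L/8 .$$
In either case $\Delta\lesssim n^{-1/4}$. Since $T\le n^{1/9}$, the slack in Theorem 3 is $O(n^{-5/36})$, which is at most $n^{-1/8}\le\varepsilon$ for large $T$. The factor in Theorem 3 is
$$\frac{24C^2T^2}m\lesssim\frac{T^2\Lambda}L\asymp\frac{T^2}L\log\Big(e+\frac TL\Big).\qquad∎$$
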